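# The Covering Number and the Algebraic Degree of the Input Space

Claude

*Autonomous unpublished manuscript*

On an $m$-dimensional cube, the logarithm of the $\eta$-covering number of a ball of radius $R$ in the Gaussian reproducing kernel Hilbert space has order $t^{m+1}/(\ln t)^m$, where $t=\ln(R/\eta)$. We ask which compact subsets of $\mathbb R^n$ admit the same bound when the kernel is fixed. We prove that such a set lies on an algebraic variety of dimension $m$, apart from a subset of Hausdorff dimension at most $m-1$. No regularity is assumed. If every nonempty relatively open part of the set has Hausdorff dimension greater than $m-1$, then the normalized logarithm of the covering number converges. Its limit is the least degree of an $m$-dimensional variety containing the set, or infinity if there is none. The same holds for convolution type kernels whose Fourier transforms have a regular superexponential decay. Under the corresponding assumption on the input distribution, the degree also gives the leading constants of the eigenvalue distribution and of the minimax error of regression.

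*Key Words:* Learning Theory; covering number; Gaussian kernel; intrinsic dimension; algebraic variety; Hilbert function.

## 1. INTRODUCTION

Error bounds for kernel methods depend on the size of the hypothesis space, and this size grows quickly with the number of variables. It is therefore important to know when the number of variables can be replaced by the intrinsic dimension of the inputs. We study this question for a fixed smooth kernel.

Let $X\subset\mathbb R^n$ be compact and nonempty. Let $K(x,y)=k(x-y)$, where $k$ is real, even and continuous, with a nonnegative integrable Fourier transform $\hat k$. Denote by $\mathcal H_K$ the reproducing kernel Hilbert space on $X$, by $B_R$ its ball of radius $R$, and by $I_K$ its inclusion into $C(X)$; see [5]. The **covering number** $\mathcal N(S,\eta)$ is the least number of balls of radius $\eta$ that cover $S$. For the set $\overline{I_K(B_R)}$ it depends only on $R/\eta$, and we write
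$$\mathcal E_X(t):=\ln\mathcal N\big(\overline{I_K(B_R)},\eta\big),\qquad t=\ln\frac R\eta .$$

For the Gaussian kernel on $X=[0,1]^n$, Zhou [22] proved that $\mathcal E_X(t)=O(t^{n+1})$ and conjectured that the exponent could be lowered to $n/2+1$. Kühn [12] showed that the true order is $t^{n+1}/(\ln t)^n$. The related eigenvalue asymptotics on an interval go back to Widom [21].

For thinner sets, two kinds of upper bounds are known. The box dimension of $X$ controls the dependence on the width of the Gaussian [10, 19], but the power of $t$ in those bounds still involves $n$. If $X$ lies on an algebraic variety of dimension $m$, then Altschuler and Parrilo [1] showed that $m$ can replace $n$ in the exponent of the rank needed to approximate the kernel to high precision. Their argument counts the polynomials on the variety.

Our main result is a converse. It shows that algebraic structure is the only reason for which a set can behave like an $m$-dimensional cube.

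Fix $1\le m\le n$. An **$m$-variety** is an algebraic subset of $\mathbb C^n$ whose irreducible components all have dimension $m$. Its degree is the sum of their degrees. We allow the empty set, with degree $0$. Write $\dim_H$ for Hausdorff dimension, and set
$$\deg_m X:=\min\{\deg V:\ V\text{ is an $m$-variety},\ \dim_H(X\setminus V)\le m-1\},$$
with $\min\emptyset=\infty$.

Call $X$ **$m$-thick** if each of its nonempty relatively open subsets has Hausdorff dimension greater than $m-1$. Compact topological $m$-manifolds are $m$-thick, and connected compact sets with more than one point are $1$-thick. For an $m$-thick set, $\deg_mX$ is the least degree of an $m$-variety containing $X$.

**Theorem 1.** *Let $\sigma>0$ and $k(x)=\exp\{-|x|^2/\sigma^2\}$. For a compact set $X\subset\mathbb R^n$, put*
$$\Theta_m(t):=\frac{(m+1)!}{2^m}\,\frac{(\ln t)^m}{t^{m+1}}\,\mathcal E_X(t).$$

(a) *If $\liminf_{t\to\infty}\Theta_m(t)\le\delta<\infty$, then there is an $m$-variety $V$ of degree at most $\delta$ with $\dim_H(X\setminus V)\le m-1$.*

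(b) *If $X$ is $m$-thick, then*
$$\lim_{t\to\infty}\Theta_m(t)=\deg_mX\in\{1,2,3,\dots\}\cup\{\infty\}.$$

For instance, if $X$ is connected and has more than one point, then $t^{-2}\ln t\cdot\mathcal E_X(t)$ tends to an integer or to infinity. The limit is $1$ for a segment, $2$ for a circular arc, and $\infty$ for every set that does not lie on an algebraic curve. Part (a) also shows that the bound conjectured in [22] can hold only on sets with $\dim_HX\le\lfloor n/2\rfloor$.

Section 2 shows that smoothness cannot take the place of algebraicity. Section 3 contains the main tool, an inequality for an approximate Hilbert function (Theorem 2). In Section 4 we prove Theorem 1 for a class of convolution type kernels, together with its analogue for eigenvalues. For measures satisfying a Frostman condition, we also obtain approximate polynomial equations from a bound at a single small value of $\eta$. Section 5 treats regression. All results concern $\eta\to0$ for a given kernel and a given $n$. We do not treat Gaussians whose width shrinks with $\eta$.

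Several classical criteria for algebraicity are related to Theorem 1. They use the growth of volume [20] or of polynomials [18] on complex analytic sets, or Markov inequalities on smooth manifolds [2]. Exact entropy asymptotics for bounded holomorphic functions on nonpluripolar sets are studied in [8, 17]. Here $X$ is an arbitrary compact set, so the variety has to be produced from the covering number alone. Our upper bound uses the counting idea of [1]. The lower bound uses powers of interpolating polynomials, a device familiar from the separation of jets in algebraic geometry [6].

## 2. SMOOTH MANIFOLDS WITH LARGE COVERING NUMBERS

One might expect the exponent $m+1$ on every smooth manifold of dimension $m$. The following example shows that the exponent can be $n+1$, even on a curve. It is in the spirit of the smooth nonpluripolar curve of Diederich and Fornæss [7].

**Example 1.** *Let $k$ be a Gaussian. Every $C^\infty$ embedding $\Psi:[0,1]^m\to\mathbb R^n$ is a $C^\infty$ limit of embeddings whose images $X$ satisfy*
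$$\mathcal E_X(t)\ge c\,t^{n+1}/(\ln t)^{2n}$$
*for some $c>0$ and all large $t$.*

*Proof.* For $i\ge i_0$ let $d=2^i$, $p=\binom{d+n}n$ and $\varepsilon=2^{-i^2}$. In $(2^{-i},2^{1-i})^m$ choose $p$ disjoint open cubes of side $2^{-i}/p$, with centers $u_1,\dots,u_p$. Consider
$$\Delta(v_1,\dots,v_p):=\det\big((\Psi(u_j)+v_j)^\alpha\big)_{1\le j\le p,\ |\alpha|\le d},\qquad v_j\in[-\varepsilon,\varepsilon]^n .$$
This polynomial has total degree $S\le pd$. Its part of degree $S$ is $\det(v_j^\alpha)$, which contains a monomial with coefficient $\pm1$. Replace each variable by $\varepsilon$ times a cosine. The resulting trigonometric polynomial has a Fourier coefficient of modulus $(\varepsilon/2)^S$. Hence $|\Delta|\ge(\varepsilon/2)^{pd}$ for some choice of the $v_j$.

Using a bump function in each cube, move $\Psi(u_j)$ to $z_j=\Psi(u_j)+v_j$. Do this for all $i\ge i_0$. The $i$th perturbation has $C^l$ norm at most $C_l2^{-i^2+Cil}$. The sum therefore tends to zero in $C^\infty$ as $i_0\to\infty$, and the perturbed map is an embedding for large $i_0$.

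The functions
$$e_\alpha(x)=(2/\sigma^2)^{|\alpha|/2}(\alpha!)^{-1/2}x^\alpha e^{-|x|^2/\sigma^2}$$
satisfy $K(x,y)=\sum_\alpha e_\alpha(x)e_\alpha(y)$, so $\|e_\alpha\|_K\le1$. Thus $\sum_{|\alpha|\le d}c_\alpha e_\alpha\in B_1$ whenever all $|c_\alpha|\le1/p$. The values of these functions at $z_1,\dots,z_p$ fill a subset of $\mathbb R^p$ of volume at least $2^p\exp\{-Cp2^ii^2\}$. Comparing volumes gives
$$\mathcal E_X(t)\ge p\,(t-C2^ii^2).$$
Take the largest $i$ with $C2^ii^2\le t/2$. ∎

The proof uses only the points $z_j$, whose closure is countable. So the thickness assumption cannot be removed from Theorem 1(b).

## 3. ESTIMATING POLYNOMIALS ON THE INPUT SPACE

From now on $X\subset\{|x|\le a\}$ with $a\in\mathbb N$, and $\rho$ is a Borel probability measure on $X$. Let $\mathcal P_d$ be the space of real polynomials on $\mathbb R^n$ of degree at most $d$. For any polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative, and $|P|\le a^d\|P\|$ on $X$ for $P\in\mathcal P_d$.

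For $d\in\mathbb N$ and $\theta\ge1$, define the **approximate Hilbert function** $h_\rho(d,\theta)$ as the largest dimension of a subspace $S\subset\mathcal P_d$ such that
$$\|P\|_{L^2(\rho)}\ge\theta^{-d}\|P\|,\qquad\forall P\in S.$$
It is nondecreasing in $d$ and in $\theta$.

We say that a measure $\mu$ satisfies the **Frostman condition** with constants $s>m-1$ and $M\ge2$ if
$$\mu(B(x,r))\le Mr^s\quad\text{for every closed ball }B(x,r).\tag{3.1}$$
Such a measure vanishes on sets of Hausdorff dimension at most $m-1$.

We begin with an inequality of Remez type. Inequalities of this kind on sets of dimension greater than $m-1$ are known; see [3, 13]. We include a proof because the dependence on $M$ matters.

**Lemma 3.1.** *Let $\nu$ be a probability measure on $[-a,a]^m$ satisfying (3.1). Then every complex polynomial $q\ne0$ of degree at most $l$ satisfies*
$$\int\ln|q|\,d\nu\ge\ln\|q\|-Cl\ln M,\qquad C=C(m,s,a).$$

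*Proof.* Let $\|q\|=1$, $u=\ln|q|$ and $Y=[-a-1,a+1)^m$. Let $u_j$ be the function on $Y$ obtained by averaging $u$ over each dyadic cube of side $2^{-j}$.

For $\zeta\in\mathbb C$, the mean of $\ln|x-\zeta|$ over an interval of length $2^{-j}$ in $[-a-1,a+1]$ is at least $\ln_+|\zeta|-C(j+1)$. Its mean over the unit circle is $\ln_+|\zeta|$. Factoring $q$ in one variable at a time, we see that $u_j$ is at least the mean of $u$ over the unit torus, minus $Cl(j+1)$. By Mahler's inequality [15], that mean is at least $-ml\ln2$. Hence
$$u_j\ge-Cl(j+1).\tag{3.2}$$

Next, for $|\varepsilon|\le2^{-j}$ and $\zeta\in\mathbb C$,
$$\int_{-a-2}^{a+2}\big|\ln|x+\varepsilon-\zeta|-\ln|x-\zeta|\big|\,dx\le C(j+1)2^{-j}.$$
Indeed, the region $|x-\zeta|\le2|\varepsilon|$ contributes $O(|\varepsilon|)$, and elsewhere the integrand is at most $2|\varepsilon|/|x-\zeta|$. Translating one variable at a time and averaging, we obtain
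$$\|u_{j+1}-u_j\|_{L^1(Y)}\le\|u-u_j\|_{L^1(Y)}\le Cl(j+1)2^{-j}.$$
The function $u_{j+1}-u_j$ is constant on cubes of side $2^{-j-1}$. Therefore (3.1) gives
$$\int|u_{j+1}-u_j|\,d\nu\le CMl(j+1)2^{-j(s-m+1)}.$$
Since $s>m-1$, there is $J\le C\ln M$ such that the sum of these bounds over $j\ge J$ is at most $l$.

Finally, $u_j\to u$ pointwise, so $u\ge u_J-\sum_{j\ge J}|u_{j+1}-u_j|$. Integrate this and use (3.2). ∎

By a *projection* we mean a linear map $\Pi:\mathbb R^n\to\mathbb R^m$ with orthonormal rows. The set of projections carries a rotation invariant probability measure.

**Lemma 3.2.** *Let $\mu$ be a probability measure on $X$ satisfying (3.1). For almost every projection $\Pi$ there is $M_\Pi<\infty$ such that*
$$\|q\circ\Pi\|_{L^2(\mu)}\ge M_\Pi^{-l}\|q\|$$
*for all $l\ge1$ and all complex polynomials $q$ on $\mathbb R^m$ of degree at most $l$. For some $\Pi$ we may take $M_\Pi=M^{C}$, where $C=C(m,n,s,a)$.*

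*Proof.* Fix $m-1<s'<\min\{s,m\}$ and put
$$I(\Pi):=\iint|\Pi x-\Pi y|^{-s'}\,d\mu(x)\,d\mu(y).$$
Since $s'<m$, the mean of $|\Pi v|^{-s'}$ over $\Pi$ is $C|v|^{-s'}$. Since $s'<s$, it follows from (3.1) that the mean of $I(\Pi)$ is at most $CM$. So $I(\Pi)$ is finite almost everywhere, and at most $CM$ for some $\Pi$.

Let $I=I(\Pi)<\infty$, and let $\nu_0$ be the image of $\mu$ under $\Pi$. The set of $x$ with $\int|x-y|^{-s'}d\nu_0(y)\le2I$ has $\nu_0$-measure at least $1/2$. The normalized restriction $\nu$ of $\nu_0$ to this set satisfies $\nu(B(x,r))\le4I(2r)^{s'}$. By Jensen's inequality,
$$\|q\circ\Pi\|^2_{L^2(\mu)}\ge\tfrac12\exp\Big\{2\int\ln|q|\,d\nu\Big\}.$$
Now apply Lemma 3.1. ∎

The next result converts independent polynomials of a low degree into many independent polynomials of every higher degree. The parameter $\theta$ is unchanged in the process.

**Theorem 2.** *Let $\rho$ satisfy (3.1). There are an integer $\Lambda=\Lambda(m,n,s,a)$ and a number $\theta_0=\theta_0(m,n,s,a,M)$ such that*
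$$h_\rho(\Lambda dl,\theta)\ge\binom{l+m}{m}h_\rho(d,\theta),\qquad\forall d,l\in\mathbb N,\ \ \theta\ge\theta_0.\tag{3.3}$$

*Proof.* Let $S\subset\mathcal P_d$ be a subspace that realizes $p:=h_\rho(d,\theta)$. Then $1\le p\le2^{nd}$. Put $r:=\theta^{-4d}$. Each requirement below that $\theta$ be large is uniform in $d$ and $l$.

We first choose interpolation points. The set
$$G:=\{z\in X:\ \rho(B(z,r))\ge r^{n+1}\}$$
is compact. Its complement in $X$ is covered by at most $Cr^{-n}$ balls of radius $r$ centered in that complement, so $\rho(X\setminus G)\le Cr$. For $Q\in S$ with $\|Q\|=1$ this gives
$$\theta^{-2d}\le\max_G|Q|^2+Cra^{2d}.$$
Hence, for large $\theta$,
$$\|Q\|\le2\theta^d\max_G|Q|,\qquad\forall Q\in S.$$

In particular, restriction to $G$ is injective on $S$. Choose $z_1,\dots,z_p\in G$ maximizing the modulus of the evaluation determinant of a basis of $S$. By Cramer's rule, the nodal polynomials $L_i\in S$ with $L_i(z_j)=\delta_{ij}$ satisfy $|L_i|\le1$ on $G$. Thus $\|L_i\|\le2\theta^d$. On $\{|x|\le a\}$ we then have $|\nabla L_i|\le2d(a\theta)^d\le\theta^{2d}$, so
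$$|L_i-\delta_{ij}|\le r^{1/2}\le\tfrac12\quad\text{on }X\cap B(z_j,r).\tag{3.4}$$

Next we attach $m$ coordinates to each point. The normalized restriction $\mu_j$ of $\rho$ to $B(z_j,r)$ satisfies (3.1) with constant $Mr^{-n-1}\le r^{-n-2}$. Lemma 3.2 yields projections $\Pi_j$ and an integer $A=A(m,n,s,a)\ge1$ such that
$$\|q\circ\Pi_j\|_{L^2(\mu_j)}\ge r^{Al}\|q\|\qquad\text{if }\deg q\le l.\tag{3.5}$$

For real polynomials $q_1,\dots,q_p$ on $\mathbb R^m$ of degree at most $l$, define
$$P:=\sum_{i=1}^pL_i^{4Al}\cdot(q_i\circ\Pi_i).$$
Suppose that $\max_i\|q_i\|=\|q_j\|=1$. By (3.4) and (3.5), the $j$th term dominates in $L^2(\mu_j)$:
$$\|P\|_{L^2(\mu_j)}\ge(r/16)^{Al}-p\,r^{2Al}a^l\ge\tfrac12(r/16)^{Al}.$$
The last step holds once $2^{nd+1}a(16r)^A\le1$. As $z_j\in G$, we obtain for large $\theta$
$$\|P\|_{L^2(\rho)}\ge\tfrac12r^{(n+1)/2}(r/16)^{Al}\ge r^{(n+2A)l}.$$
On the other hand,
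$$\|P\|\le p\,(2\theta^d)^{4Al}n^{l/2}\le r^{-2Al}.$$

Set $\Lambda:=4(n+4A)$. Then $\deg P\le\Lambda dl$ and $\|P\|_{L^2(\rho)}\ge\theta^{-\Lambda dl}\|P\|$. The lower bound also shows that the linear map $(q_1,\dots,q_p)\mapsto P$ is injective. Its range has dimension $p\binom{l+m}m$, which proves (3.3). ∎

We now pass to arbitrary measures. Let $\deg_m\rho$ be the least degree of an $m$-variety $V$ such that $\rho$ is carried by $V\cup E$ for some Borel set $E$ with $\dim_HE\le m-1$. It is $\infty$ if there is no such $V$.

Call $\rho$ **$m$-thick** if it vanishes on all such sets $E$. In that case $\deg_m\rho$ is the least degree of an $m$-variety containing the support of $\rho$.

**Theorem 3.** *For every probability measure $\rho$ on $X$ and every positive integer $\delta\le\deg_m\rho$, there is $\theta\ge1$ such that*
$$\liminf_{d\to\infty}\frac{m!\,h_\rho(d,\theta)}{d^m}\ge\delta.\tag{3.6}$$

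*Proof.* Let
$$F_j:=\{x\in X:\ \rho(B(x,r))\le jr^{m-1+1/j}\text{ for }0<r\le1\},\qquad E:=X\setminus\bigcup_jF_j .$$
For $x\in E$ and $s>m-1$ we have $\limsup_{r\to0}r^{-s}\rho(B(x,r))=\infty$. A set with this property has zero $s$-dimensional Hausdorff measure [16, Chapter 6]. So $\dim_HE\le m-1$.

When $\rho(F_j)>0$, let $\rho_j$ be the normalized restriction of $\rho$ to $F_j$. It satisfies (3.1) for some constants. We distinguish two cases.

*Case 1: the support of some $\rho_j$ lies in no algebraic set of dimension at most $m$.* Its Zariski closure then has dimension at least $m+1$. So some $m+1$ of the coordinates satisfy no polynomial relation on this support.

Fix $e\in\mathbb N$. The $L^2(\rho_j)$ seminorm is a norm on the polynomials of degree at most $e$ in these coordinates. Hence $h_{\rho_j}(e,\theta)\ge\binom{e+m+1}{m+1}$ for large $\theta$. Theorem 2 with $l=\lfloor d/(\Lambda e)\rfloor$ gives
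$$\liminf_{d\to\infty}\frac{m!\,h_{\rho_j}(d,\theta)}{d^m}\ge\frac1{(\Lambda e)^m}\binom{e+m+1}{m+1}.$$
Since $\Lambda$ does not depend on $e$, the right side exceeds $\delta$ for large $e$. Finally, $h_\rho(d,\rho(F_j)^{-1/2}\theta)\ge h_{\rho_j}(d,\theta)$, and (3.6) follows.

*Case 2: each $\rho_j$ is carried by an algebraic set of dimension at most $m$.* The real points of a component of smaller dimension have Hausdorff dimension at most $m-1$, so $\rho_j$ does not charge them. Thus $\rho$ is carried by $E$ together with countably many irreducible $m$-varieties, each charged by some $\rho_j$. Their degrees add up to at least $\deg_m\rho$.

We can therefore choose distinct irreducible $m$-varieties $V_1,\dots,V_g$ of total degree at least $\delta$. Each $V_i$ carries a probability measure $\mu_i\le C\rho$ satisfying (3.1). Increasing $\delta$ if necessary, assume that $V:=\bigcup V_i$ has degree $\delta$.

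For almost every projection $\Pi$, extended to $\mathbb C^n$, the kernel of $\Pi$ does not meet $V$ at infinity. Fix such a $\Pi$ for which Lemma 3.2 holds for all the $\mu_i$. We use the following standard facts [4]:

- We have $|z|\le C(1+|\Pi z|)$ on $V$.
- There is a proper algebraic subset $\Sigma\subset\mathbb C^m$ such that $V\setminus\Pi^{-1}\Sigma$ is a complex manifold covering $\mathbb C^m\setminus\Sigma$ with $\delta$ sheets.
- Each $V_i^\circ:=V_i\setminus\Pi^{-1}\Sigma$ is connected and dense in $V_i$.

Choose a small closed ball $U\subset\mathbb C^m\setminus\Sigma$ and a real linear form $y$ on $\mathbb R^n$ that separates the $\delta$ points of $V$ above each point of $U$. For $d>\delta$ consider
$$P=\sum_{e=0}^{\delta-1}y^e\cdot(q_e\circ\Pi)\in\mathcal P_d,\qquad\deg q_e\le d-\delta,\quad\max_e\|q_e\|=1,$$
where the $q_e$ are real. Below, $C$ is independent of $d$ and $P$. Clearly $\|P\|\le C^d$.

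We have $\max_e\max_U|q_e|\ge C^{-d}$. Inverting the Vandermonde matrix of the values of $y$, we find an index $i$ such that $|P|\ge C^{-d}$ at some point of the compact set $V_i\cap\Pi^{-1}U$.

For the polynomials $P$ with a given index $i$, the functions $d^{-1}\ln|P|$ are plurisubharmonic on the connected manifold $V_i^\circ$. They are locally uniformly bounded above, and their maxima on a fixed compact set are bounded below. By the compactness theorem for subharmonic functions [11, Theorem 3.2.12], such a family is bounded in $L^1_{\rm loc}(V_i^\circ)$.

Consider now
$$\widetilde P(x):=\prod_{z\in V_i,\ \Pi z=x}P(z),\qquad x\in\mathbb C^m\setminus\Sigma.$$
The bound in $L^1_{\rm loc}$ shows that the mean of $\ln|\widetilde P|$ over $U$ is at least $-Cd$. The function $\widetilde P$ is holomorphic and bounded by $C^d(1+|x|)^{\delta d}$. It therefore extends to a polynomial of degree at most $\delta d$, and $\|\widetilde P\|\ge C^{-d}$.

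Moreover, $|\widetilde P(\Pi z)|\le C^d|P(z)|$ for $z\in V_i^\circ$ with $|z|<a+1$. By continuity, this holds on all of $V_i\cap X$. Lemma 3.2 now gives
$$\|P\|_{L^2(\mu_i)}\ge C^{-d}\|\widetilde P\circ\Pi\|_{L^2(\mu_i)}\ge C_1^{-d}.$$
Hence the map $(q_e)\mapsto P$ is injective, and $h_\rho(d,\theta)\ge\delta\binom{d-\delta+m}m$ for a suitable fixed $\theta$. This proves (3.6). ∎

The last lemma of this section lets us apply Theorem 3 to sets.

**Lemma 3.3.** *There is a probability measure $\rho$ on $X$ with $\deg_m\rho\ge\deg_mX$.*

*Proof.* We may assume that $\dim_HX>m-1$. List the closed balls $U_1,U_2,\dots$ with rational center and radius for which $\dim_H(X\cap U_i)>m-1$. By Frostman's lemma [16, Theorem 8.8], each $X\cap U_i$ carries a probability measure $\mu_i$ satisfying (3.1) for some constants. The measure $\rho=\sum2^{-i}\mu_i$ is $m$-thick.

If an $m$-variety $V$ contains the support of $\rho$, then $V$ meets every $U_i$. The rational balls disjoint from $V$ thus meet $X$ in sets of dimension at most $m-1$. These balls cover $X\setminus V$. ∎

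## 4. KERNELS WITH RAPIDLY DECAYING FOURIER TRANSFORMS

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator $L_Kf=\int K(\cdot,y)f(y)\,d\rho(y)$ on $L^2(\rho)$. The image of $B_1$ in $L^2(\rho)$ is an ellipsoid with semiaxes $\sqrt{\lambda_j}$. Put
$$N_\rho(t):=\#\{j:\ \sqrt{\lambda_j}>e^{-t}\}.$$
Let $w(t)$ be the least dimension of a subspace of $C(X)$ that approximates every $f\in B_1$ within $e^{-t}$. Then $N_\rho(t)\le w(t)$. The following relation between these quantities and the covering number is classical; compare [14].

**Lemma 4.1.** *For $t\ge0$ and $J\ge1$,*
$$\int_0^tN_\rho(u)\,du\le\mathcal E_X(t)\le\mathcal E_X(0)+\Big(1+\frac3J\Big)\int_0^{t+3J}w(u)\,du .$$

*Proof.* Project the ellipsoid onto its first $N_\rho(t)$ axes and compare volumes. This gives $\mathcal E_X(t)\ge\sum_j\ln_+(e^t\sqrt{\lambda_j})$, which implies the first inequality.

For the second, let $\varepsilon_i=e^{-iJ}$. Take a subset of $B_1$ contained in a ball of radius $2\varepsilon_{i-1}$ in $C(X)$. Approximate its elements within $\varepsilon_i$ from a space of dimension $w(iJ)$. The approximants form a set of diameter at most $6\varepsilon_{i-1}$, so they are covered by $(13e^J)^{w(iJ)}$ balls of radius $\varepsilon_i$.

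Thus, on passing from radius $2\varepsilon_{i-1}$ to radius $2\varepsilon_i$, the logarithm of the covering number grows by at most $(J+3)w(iJ)$. Sum over $1\le i\le\lceil(t+1)/J\rceil$ and use the monotonicity of $w$. ∎

Next we compare $\mathcal H_K$ with spaces of polynomials. Recall that $\mathcal H_K$ consists of the restrictions to $X$ of the functions $f$ on $\mathbb R^n$ for which $(2\pi)^{-n}\int|\hat f|^2/\hat k$ is finite. The minimum of this quantity over all extensions is $\|f\|_K^2$. We identify $f$ with its minimal extension, which depends linearly on $f$, and write $T_df$ for its Taylor polynomial of degree $d$ at the origin. Set
$$\Gamma(v)^2:=(2\pi)^{-n}\int e^{2v|\xi|}\hat k(\xi)\,d\xi,\qquad\beta(r):=\operatorname*{ess\,inf}_{[-r,r]^n}\hat k .$$

**Lemma 4.2.** *Let $v\ge2a$, $d\in\mathbb N$ and $\theta\ge1$. If $\Gamma(v)<\infty$, then*
$$|f(x)-T_df(x)|\le\Gamma(v)(a/v)^d\|f\|_K,\qquad|x|\le a,\ f\in\mathcal H_K.\tag{4.1}$$
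*If $\beta((d+1)/v)>0$, then $N_\rho(t)\ge h_\rho(d,\theta)$ whenever*
$$e^t>2^{n(d+1)}(\pi v)^{n/2}\,\beta\big((d+1)/v\big)^{-1/2}(\theta v)^d.\tag{4.2}$$

*Proof.* By Fourier inversion and the Cauchy–Schwarz inequality, $f$ is holomorphic and bounded by $\Gamma(v)\|f\|_K$ on the complex ball of radius $v$. Cauchy's estimates on lines through the origin give (4.1).

For the second statement, let
$$g(x):=\prod_{i=1}^n\Big(\frac{\sin(x_i/v)}{x_i/v}\Big)^{d+1}.$$
Then $g\ge2^{-n(d+1)}$ on $X$. For $P\in\mathcal P_d$ we have $\|Pg\|_{L^2(\mathbb R^n)}\le v^d(\pi v)^{n/2}\|P\|$. The Fourier transform of $Pg$ is supported in $[-(d+1)/v,(d+1)/v]^n$, so
$$\|Pg\|_K\le\beta\big((d+1)/v\big)^{-1/2}v^d(\pi v)^{n/2}\|P\|.$$
Let $S$ realize $h_\rho(d,\theta)$. Under (4.2), $\|Pg\|_{L^2(\rho)}>e^{-t}\|Pg\|_K$ for all nonzero $P\in S$. The minimax principle completes the proof. ∎

We can now specify the class of kernels. Let $\Phi:[0,\infty)\to[0,\infty]$ be convex and finite near $0$, with $\Phi(0)=0$ and $\Phi(r)/r\to\infty$ as $r\to\infty$. Assume that for some $C_0\ge1$,
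$$C_0^{-1}e^{-\Phi(C_0|\xi|)}\le\hat k(\xi)\le C_0e^{-\Phi(|\xi|/C_0)},\qquad\xi\in\mathbb R^n.\tag{4.3}$$
For large $t$ define
$$b(t):=\sup\{r:\Phi(r)\le t\},\qquad\tau(t):=\frac t{b(t)},\qquad D(t):=\frac t{\ln\tau(t)}.$$
Both $b$ and $\tau$ are nondecreasing, and $\tau\to\infty$. So $\ln\tau$ is slowly varying, $D$ is regularly varying of index $1$, and
$$\int^tD(u)^m\,du\sim\frac{tD(t)^m}{m+1}.\tag{4.4}$$

For the Gaussian we take $\Phi(r)=r^2$, which gives $\tau=\sqrt t$ and $D=2t/\ln t$. For a bounded, compactly supported $\hat k$ that is bounded below by a positive constant near the origin, we may take $\tau=t$.

**Lemma 4.3.** *Assume (4.3), and fix $0<\varepsilon<1$ and $\theta\ge1$. For all large $t$, uniformly in $\rho$, the following hold with $D=D(t)$ and $\tau=\tau(t)$.*

(a) *If $d\ge(1+\varepsilon)D$, then $|f-T_df|\le\frac12e^{-t}\|f\|_K$ on $\{|x|\le a\}$.*

(b) *If $d\le(1-\varepsilon)D$, then $N_\rho(t)\ge h_\rho(d,\theta)$.*

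(c) *If $d\le D/5$, then $N_\rho(t/2)\ge h_\rho(d,\tau)$.*

(d) *$N_\rho(t)\le h_\rho(\lceil2D\rceil,\tau)$.*

*Proof.* By convexity, $\Phi(r)\le\tau r$ for $r<b(t)$, and $\Phi(r)\ge\tau r$ for $r>b(t)$.

For (a), take $v=\tau/\ln\tau$. On $|\xi|\le C_0b(t)$ we have $v|\xi|=o(t)$. Elsewhere $\hat k(\xi)\le C_0e^{-\tau|\xi|/C_0}$. Hence $\Gamma(v)\le e^{o(t)}$. Since $\ln(v/a)\sim\ln\tau$, the claim follows from (4.1).

For (b) and (c), take $v=\tau$. If $d\le D$, then $(d+1)/\tau=o(b(t))$, so $\beta((d+1)/\tau)\ge e^{-o(t)}$. Also $d=o(t)$ and $\ln\tau=o(t)$. The logarithm of the right side of (4.2) is thus at most $(1-\varepsilon)t+o(t)$ in case (b). With $\tau$ in place of $\theta$, it is at most $2t/5+o(t)$ in case (c).

For (d), take a subspace of $\mathcal H_K$ of dimension $N_\rho(t)$ on which $\|f\|_{L^2(\rho)}\ge e^{-t}\|f\|_K$. Let $d=\lceil2D\rceil$. Cauchy's estimates on the polydisc of radius $2$ give $\|T_df\|\le2^n\Gamma(2\sqrt n)\|f\|_K$. By (a), for large $t$,
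$$\|T_df\|_{L^2(\rho)}\ge\tfrac12e^{-t}\|f\|_K\ge e^{-2t}\|T_df\|\ge\tau^{-d}\|T_df\|.$$
In particular, $T_d$ is injective on this subspace. This proves (d). ∎

The following result contains Theorem 1 as the case $D(t)=2t/\ln t$.

**Theorem 4.** *Let $k$ satisfy (4.3). For every compact set $X\subset\mathbb R^n$ and every probability measure $\rho$ on $X$,*
$$\liminf_{t\to\infty}\frac{(m+1)!\,\mathcal E_X(t)}{tD(t)^m}\ge\deg_mX,\qquad\liminf_{t\to\infty}\frac{m!\,N_\rho(t)}{D(t)^m}\ge\deg_m\rho .$$
*If $X$ is $m$-thick, the first quotient tends to $\deg_mX$. If $\rho$ is $m$-thick, the second tends to $\deg_m\rho$.*

*Proof.* Let $\delta\le\deg_m\rho$ be a positive integer, and take $\theta$ from Theorem 3. Apply Lemma 4.3(b) with $d=\lfloor(1-\varepsilon)D(t)\rfloor$ and let $\varepsilon\to0$. This proves the second inequality. The first follows by applying it to the measure of Lemma 3.3, and then using Lemma 4.1 and (4.4).

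Suppose now that $X$ lies in an $m$-variety of degree $\delta$. By Hilbert's theorem, the restrictions to this variety of the polynomials of degree at most $d$ form a space of dimension $(\delta+o(1))d^m/m!$. Lemma 4.3(a), with $\varepsilon\to0$, gives
$$N_\rho(t)\le w(t)\le(\delta+o(1))\frac{D(t)^m}{m!}.$$
By Lemma 4.1 and (4.4), the upper limit of the first quotient is at most $(1+3/J)\delta$ for every $J$, and hence at most $\delta$.

If $X$ is $m$-thick and $\deg_mX<\infty$, we may take $\delta=\deg_mX$. If $\rho$ is $m$-thick and $\deg_m\rho<\infty$, we replace $X$ by the support of $\rho$ and take $\delta=\deg_m\rho$. When the degree is infinite, the lower bounds already give the limit. ∎

Under the Frostman condition, Theorem 2 also gives information at finite precision. The normalized eigenvalue count is nondecreasing up to a constant factor, and one small covering number forces approximate algebraic equations.

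**Theorem 5.** *Let $k$ satisfy (4.3), and let $\rho$ be a probability measure on $X$ satisfying (3.1). There are constants $C=C(m,n,s,a)$ and $t_0$, the latter depending also on $M$, $k$ and $\Phi$, with the following properties.*

(a) *For all $t\ge t'\ge t_0$,*
$$\frac{N_\rho(t')}{D(t')^m}\le C\,\frac{N_\rho(t)}{D(t)^m}.$$

(b) *Let $m<n$, and suppose that $\mathcal E_X(t)\le\delta\,tD(t)^m$ for one $t\ge t_0$ and some $\delta>0$. Let $d$ be an integer with $C\delta<d\le D(t)/C$. Then for any $m+1$ of the coordinates there is a polynomial $Q$ in these coordinates such that*
$$\deg Q\le d,\qquad\|Q\|=1,\qquad\|Q\|_{L^2(\rho)}<\tau(t)^{-d}.$$

*Proof.* Choose $t_0$ so that $\tau\ge\theta_0$, $D\ge1$ and Lemma 4.3(c), (d) hold from $t_0$ on. Let $1\le d\le D(t)/(5\Lambda)$ and put $l=\lfloor D(t)/(5\Lambda d)\rfloor$. We have $\binom{l+m}m\ge(l+1)^m/m!$. So Lemma 4.3(c) and Theorem 2 give
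$$\frac{N_\rho(t/2)}{D(t)^m}\ge\frac1{m!\,(5\Lambda)^m}\cdot\frac{h_\rho(d,\tau(t))}{d^m}.\tag{4.5}$$

For (a), let $d=\lceil2D(t')\rceil\le3D(t')$. Suppose first that $d\le D(t)/(5\Lambda)$. Lemma 4.3(d) and the monotonicity of $\tau$ give $h_\rho(d,\tau(t))\ge N_\rho(t')$, so the claim follows from (4.5). Otherwise $D(t)<15\Lambda D(t')$, and the claim follows from $N_\rho(t')\le N_\rho(t)$.

For (b), Lemma 4.1 shows that the left side of (4.5) is at most $2\delta$. If no such $Q$ exists, then $h_\rho(d,\tau(t))\ge d^{m+1}/(m+1)!$. In that case (4.5) gives $d\le2\,m!\,(m+1)!\,(5\Lambda)^m\delta$, which is a contradiction for large $C$. ∎

Zhou [22] also treats kernels whose Fourier transforms decay only exponentially. For these the degree appears as the kernel becomes wide. The next theorem applies, for example, to the inverse multiquadric $k(x)=(1+|x|^2)^{-\alpha/2}$ with $\alpha>n$.

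**Theorem 6.** *Assume that $C_0^{-1}e^{-C_0|\xi|}\le\hat k(\xi)\le C_0e^{-|\xi|/C_0}$, and let $X$ be $m$-thick. Let $c_-(\sigma)$ and $c_+(\sigma)$ be the lower and upper limits of $\mathcal E_X(t)/t^{m+1}$, as $t\to\infty$, for the kernel $k((x-y)/\sigma)$. Then*
$$\lim_{\sigma\to\infty}(m+1)!\,(\ln\sigma)^mc_\pm(\sigma)=\deg_mX .$$

*Proof.* The Fourier transform of the dilated kernel is $\sigma^n\hat k(\sigma\xi)$. Let $\delta\le\deg_mX$ be a positive integer. Take $\rho$ from Lemma 3.3 and $\theta$ from Theorem 3. Neither depends on $\sigma$.

With $v=\sigma$, condition (4.2) holds if $t\ge d\ln(C\theta\sigma)+C_\sigma$, where $C$ is independent of $\sigma$. Lemma 4.1 then gives
$$(m+1)!\,c_-(\sigma)\ge\delta/(\ln(C\theta\sigma))^m.$$

If $\deg_mX<\infty$, take $v=\sigma/(4C_0)$, so that $\Gamma(v)<\infty$. By (4.1), polynomials of degree $t/\ln(v/a)+O(1)$ approximate $B_1$ within $e^{-t}$. As in Theorem 4, we obtain
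$$(m+1)!\,c_+(\sigma)\le\deg_mX/(\ln(v/a))^m.$$
Let $\sigma\to\infty$. ∎

We return to the Gaussian kernel. Theorem 1 gives no rate at which $\Theta_m$ diverges on a nonalgebraic set. The next two examples compute one such rate and show that the divergence can be arbitrarily slow.

**Example 2.** *Let $k$ be a Gaussian. On the circular arc $\{(\cos u,\sin u,0):0\le u\le1\}$ we have $\mathcal E_X(t)\sim2t^2/\ln t$. On the helix $\{(\cos u,\sin u,u):0\le u\le1\}$ we have*
$$\mathcal E_X(t)\sim\frac{t^2}{2\ln\ln t}.$$

*Proof.* The first statement follows from Theorem 1. In the parameter $u$, the kernel on the helix is $\kappa(u-u')$, where $\kappa(u)=\exp\{-(u^2+2-2\cos u)/\sigma^2\}$. Its Fourier transform is
$$\hat\kappa(\xi)=c\sum_{j\in\mathbb Z}I_{|j|}(2/\sigma^2)\,e^{-\sigma^2(\xi-j)^2/4}.$$
Here the modified Bessel coefficients satisfy $I_j(2/\sigma^2)\asymp\sigma^{-2j}/j!$.

For a lower bound, keep the term with $j$ nearest to $\xi$. For an upper bound, split the sum at $|j|=|\xi|/2$. This proves (4.3) with $\Phi(r)=r\ln(1+r)$, so that $\tau(t)\sim\ln t$. Now apply Theorem 4 on $[0,1]$ with $m=n=1$. ∎

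**Example 3.** *Let $k$ be a Gaussian on $\mathbb R^2$, and let $\omega(t)\to\infty$. There is a real analytic arc for which $\Theta_1(t)\to\infty$ and $\Theta_1(t)\le\omega(t)$ for all large $t$.*

*Proof.* Let $t_1<t_2<\cdots$ be positive integers with $t_j\ge j^2$. Let $X$ be the graph over $[0,1]$ of
$$\psi(u)=\sum_{j\ge1}e^{-2t_j}u^j.$$
This function is entire and is not a polynomial, so it is not algebraic. Hence $\Theta_1\to\infty$ by Theorem 1.

Put $p=p(t)=\#\{j:t_j\le t\}$. The partial sum $\psi_p$ of degree $p$ differs from $\psi$ by at most $2e^{-2t}$ on $[0,1]$. The functions of $B_1$ are uniformly Lipschitz. Let $d=\lceil2D(t)\rceil$. By Lemma 4.3(a), for large $t$ the function $f(u,\psi(u))$ is within $e^{-t}$ of $(T_df)(u,\psi_p(u))$ for every $f\in B_1$.

The latter is a polynomial in $u$ of degree at most $pd$, so $w(t)\le pd+1$. Lemma 4.1 gives $\Theta_1(t)\le Cp(t+3)$ for large $t$. It remains to let $t_j$ grow so fast that $p(t+3)=o(\omega(t))$. ∎

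## 5. THE ERROR OF LEARNING

Finally, we show that the degree determines the number of samples needed for regression. Let $x_1,\dots,x_\ell$ be independent with distribution $\rho$. We observe $y_i=f(x_i)+\epsilon_i$, where $f\in B_R$ and the $\epsilon_i$ are standard normal variables, independent of each other and of the inputs. The **minimax error** is
$$\mathcal R_\ell:=\inf_{\tilde f}\sup_{f\in B_R}\mathbb E\,\|\tilde f-f\|_{L^2(\rho)}^2,$$
where the estimator $\tilde f$ may depend on $\rho$.

**Theorem 7.** *Let $k$ satisfy (4.3), let $R>0$, and let $\rho$ be $m$-thick with compact support. Then*
$$\lim_{\ell\to\infty}\frac{m!\,\ell\,\mathcal R_\ell}{D(\frac12\ln\ell)^m}=\deg_m\rho .$$
*In particular, for a Gaussian kernel, $\mathcal R_\ell=O\big(\ell^{-1}(\ln\ell/\ln\ln\ell)^m\big)$ if and only if $\rho$ is supported on an $m$-variety.*

*Proof.* Take $X$ to be the support of $\rho$, and put $t=\frac12\ln\ell$. Let $\phi_j$ be orthonormal eigenfunctions of $L_K$.

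For the lower bound, fix a positive integer $\delta\le\deg_m\rho$ and $0<\varepsilon<1/2$. Let
$$N=\lfloor\delta(1-2\varepsilon)^mD(t)^m/m!\rfloor.$$
By Theorem 4, $\lambda_N>\ell^{\varepsilon-1}$ for large $\ell$. So $\sum_{j\le N}c_j\phi_j\in B_R$ whenever all $|c_j|\le\gamma$, where $\gamma^2=R^2\ell^{\varepsilon-1}/N$.

Give the $c_j$ independent priors with density $\gamma^{-1}\cos^2(\pi c/(2\gamma))$ on $[-\gamma,\gamma]$. Each prior has Fisher information $\pi^2/\gamma^2=o(\ell)$, and the sample has Fisher information $\ell$ for each $c_j$. The van Trees inequality [9] bounds the Bayes risk for $c_j$ below by the reciprocal of their sum. Hence $\mathcal R_\ell\ge(1-o(1))N/\ell$. As $\varepsilon$ and $\delta$ are arbitrary, the lower bound follows.

For the upper bound, assume that $\deg_m\rho<\infty$, and let $N=N_\rho(t)$. Given $f_0\in B_R$ and $\ell'$ of the observations, define
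$$\tilde f=\sum_{j\le N}\Big(\langle f_0,\phi_j\rangle_{L^2(\rho)}+\frac1{\ell'}\sum_i\big(y_i-f_0(x_i)\big)\phi_j(x_i)\Big)\phi_j .$$
The coefficients are unbiased, and $\lambda_{N+1}\le1/\ell$. Therefore
$$\mathbb E\|\tilde f-f\|^2_{L^2(\rho)}\le\frac N{\ell'}\big(1+\|f-f_0\|_{C(X)}^2\big)+\frac{R^2}\ell.\tag{5.1}$$

First use $\lfloor\sqrt\ell\rfloor$ observations with $f_0=0$, and project the result onto $B_R$ in $L^2(\rho)$. Call the outcome $f_1$. By (5.1) and Theorem 4, its mean square error tends to zero uniformly in $f$. The set $B_R$ is compact in $C(X)$ and $\rho$ has full support. So the $L^2(\rho)$ and $C(X)$ metrics are uniformly equivalent on $B_R$, and $\mathbb E\|f-f_1\|_{C(X)}^2\to0$ uniformly in $f$.

Now apply (5.1) to the remaining observations with $f_0=f_1$. This gives $\mathcal R_\ell\le(1+o(1))N_\rho(t)/\ell$, and Theorem 4 completes the proof. ∎
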